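\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tlin}{\mathit{T}^{lin}}
\newcommand{\ST}{\mathit{ST}^{lin}}
\newcommand{\VT}{\mathit{VT}^{lin}}
\newcommand{\MT}{\mathit{MT}^{lin}}
\newcommand{\CT}{\mathit{CT}^{lin}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\tin}{\mathbin{\mathsf{in}}}
\newcommand{\lfp}{\mathsf{min}}
\newcommand{\gfp}{\mathsf{max}}
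\newcommand{\Not}{\mathsf{not}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathsf{until}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\late}{\mathsf{late}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\END}{\mathsf{END}}
\newcommand{\VYES}{\mathsf{VYES}}
\newcommand{\VNO}{\mathsf{VNO}}
\newcommand{\VEND}{\mathsf{VEND}}
\newcommand{\rec}{\mathsf{rec}\,}
\newcommand{\letin}[2]{\mathsf{let}\ #1\ \mathsf{in}\ #2}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\comp}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\fml}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\rstep}[1]{\overset{#1}{\rightsquigarrow}}

\title{On the monitorability of a linear-time timed $\mu$-calculus:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

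\begin{abstract}
In runtime verification, a monitor has to judge an infinite execution from a
finite part of it, and only some specifications allow this. Amara et al.\
determined which ones for $\Tlin$, a linear-time timed $\mu$-calculus. Their
theorem is relative to a language $\Mon$ of monitors, in which a parallel
component that blocks becomes inconclusive. It says that, up to equivalence on
time-divergent words, the satisfaction-monitorable formulae are those without
greatest fixpoints, and the violation-monitorable formulae are those without
least fixpoints.

We give a short, self-contained proof. It rests on one identity: a monitor
accepts exactly the words that satisfy it when it is read as a least-fixpoint
formula. Soundness, completeness and maximality all follow, and so does the
monitorability of the fragments of MTL and TPTL identified by the same authors.
We also show that their companion claim, that constrained fixpoints express
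every complete-monitorable formula, is false as soon as there are two actions.
We replace it with a semantic characterisation.
\end{abstract}

\section{Introduction}

Runtime verification checks a system by letting a \emph{monitor} read its
execution one event at a time. The monitor may accept or reject at any moment,
and cannot take its verdict back. This limits what it can check. Take the
property
\begin{center}
``each alarm is acknowledged within $3$ time units''.
\end{center}
If time diverges, every violation becomes visible after finitely many events,
whereas satisfaction never does. A formula is \emph{violation monitorable} if
some monitor detects all its violations and never errs. It is
\emph{satisfaction monitorable} in the symmetric case. The \emph{monitorability
problem} for a logic asks for a fragment that expresses exactly its monitorable
formulae.

Aceto et al.~\cite{adventures} solved this problem for the untimed linear-time
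$\mu$-calculus. Amara et al.\ introduced a timed extension $\Tlin$ and a monitor
language $\Mon$, and solved it first for reactive monitors~\cite{ecoop} and then
for all of $\Mon$~\cite{source}. Let $\ST$ be the set of formulae without
greatest fixpoints, and $\VT$ the set of those without least fixpoints. Their
main theorem is that $\ST$, $\VT$ and $\MT=\ST\cup\VT$ are the largest
satisfaction-monitorable, violation-monitorable and monitorable fragments of
$\Tlin$, respectively.

The proof in~\cite[Sect.~5]{source} uses three translations: one from formulae
to monitors and two back. The first is shown to be sound, and then complete for
each fragment in turn. Each of the other two is shown to be sound and complete
for consistent monitors. The proofs of these statements are deferred to the
appendices of~\cite{ecoop}, and they rely on a decomposition lemma for parallel
monitors.

\paragraph{Contributions.}
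We replace these separate arguments with one. Let $\fml{M}$ be the formula
obtained from a monitor $M$ by reading recursion as a least fixpoint. We prove
that the set of words accepted by $M$ is
\[
  \Acc(M)=\sem{\fml{M}} ,
\]
even if $M$ is nondeterministic, non-reactive or inconsistent. One inclusion
holds because the right-hand side is preserved backwards along transitions. The
other holds because the left-hand side is a prefixed point. The argument needs
no fixpoint approximants, continuity or automata, and it never decomposes a run
of a parallel monitor. We obtain the following.
\begin{itemize}
\item The main theorem, for arbitrary monitors in $\Mon$
  (Theorem~\ref{thm:main}). Maximality is immediate from the identity.
  Soundness and completeness come from applying it to a synthesised monitor.
  Violations are handled by symmetry.
\item A correction concerning \emph{complete} monitorability, where one monitor
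  must detect both outcomes. The fragment $\CT$ of constrained fixpoints is
  claimed in~\cite{ecoop,source} to be the largest complete-monitorable one. We
  reprove that it is complete monitorable, but show that it is \emph{not} the
  largest when there are at least two actions (Theorem~\ref{thm:counter}).
  Theorem~\ref{thm:stable} gives a semantic replacement.
\item The monitorability of the fragments of MTL and TPTL given
  in~\cite{source} (Theorem~\ref{thm:tptl}).
\end{itemize}
Throughout, formulae are compared on time-divergent words, and a blocked
parallel component becomes inconclusive without stopping its siblings. The
results of~\cite{source} depend on both conventions
(Remarks~\ref{rk:semantics} and~\ref{rk:divergence}). The logic, the monitors
and the two translations between them that we use are due to Amara et al.

\paragraph{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:logic} recall timed words and the logics.
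Section~\ref{sec:monitors} recalls monitors and proves the identity.
Section~\ref{sec:monitorability} treats $\Tlin$, and Section~\ref{sec:tptl}
treats MTL and TPTL. Section~\ref{sec:related} discusses related work and
Section~\ref{sec:conclusion} concludes.

\paragraph{Proofs.}
The proof of the main theorem occupies Sections~\ref{sec:identity},
\ref{sec:synthesis} and~\ref{sec:maximality}. We assume no lemma
from~\cite{ecoop,source}. We do use the Knaster--Tarski theorem~\cite{tarski}: a
monotone map $F$ on a powerset has a least and a greatest fixpoint, and the
least one is contained in every $S$ with $F(S)\subseteq S$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Timed Words}

Fix a finite non-empty set $\Act$ of actions. An \emph{event} is a pair
$(a,t)\in\Act\times\mathbb{R}_{\ge0}$. A \emph{word} is an infinite sequence
$\pi=e_1e_2\cdots$ of events $e_i=(a_i,t_i)$ with $t_1\le t_2\le\cdots$. We keep
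the names $e_i,a_i,t_i$ for the components of the word under discussion, and
write $\pi^i$ for its suffix $e_ie_{i+1}\cdots$. The set of all words is $W$. A
word is \emph{divergent} if its timestamps are unbounded. Its suffixes are then
divergent too.

\subsection{Timed Temporal Logics}

The following logics are used only in Section~\ref{sec:tptl}. The terms of
TPTL~\cite{tptl} are
\[
 \alpha,\beta ::= \top\mid\bot\mid a\mid\neg\alpha\mid\alpha\wedge\beta
 \mid\alpha\U\beta\mid x.\alpha\mid x\sim n ,
\]
where $n\in\mathbb{N}$ and ${\sim}\in\{<,\le,>,\ge\}$. Formulae are closed
terms. On a word $\pi$, the atom $a$ means $a_1=a$, the binder $x.\alpha$ gives
$x$ the value $t_1$, and $x\sim n$ means $t_1-x\sim n$. Until is strict:
$\alpha\U\beta$ means that some $\pi^i$ with $i>1$ satisfies $\beta$ and all
$\pi^j$ with $1<j<i$ satisfy $\alpha$.

MTL~\cite{koymans} has no variables. Instead, its Until carries an interval $I$
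with endpoints in $\mathbb{N}\cup\{\infty\}$, and $\alpha\U_I\beta$ means
$x.(\alpha\U(x\in I\wedge\beta))$.

\section{The logic \texorpdfstring{$\Tlin$}{Tlin}}\label{sec:logic}

\subsection{Syntax and Semantics}

Let $x,y$ range over timestamp variables and $X$ over recursion variables, and
let $n\in\mathbb{N}$ and ${\prec}\in\{<,\le\}$. Guards and terms are
\begin{align*}
 g &::= x\prec n\mid x-y\prec n\mid g\wedge g\mid\overline{g},\\
 \phi &::= \true\mid\false\mid X\mid\phi\wedge\phi\mid\phi\vee\phi\mid x\tin\phi\\
 &\qquad\mid\langle a\rangle\phi\mid[a]\phi\mid\langle g\rangle\phi\mid[g]\phi
 \mid\lfp(X,\phi)\mid\gfp(X,\phi).
\end{align*}
Here $\overline g$ negates $g$, the term $x\tin\phi$ binds $x$, and the
fixpoints bind $X$. All terms are assumed \emph{guarded}: a modality
$\langle a\rangle$ or $[a]$ lies between each bound occurrence of $X$ and its
binder. In place of valuations, we substitute non-negative reals, called
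\emph{parameters}, for timestamp variables. A \emph{closed} term has no free
variables but may have parameters. A \emph{formula} is a closed term without
parameters, and $\Tlin$ is the set of formulae.

Let $\rho$ map recursion variables to subsets of $W$. A term $\phi$ without free
timestamp variables denotes a set $\sem{\phi}_\rho\subseteq W$. The symbols
$\true,\false,\wedge,\vee,X$ denote $W,\emptyset,\cap,\cup,\rho(X)$, and
\[
\begin{array}{lcl}
 \pi\in\sem{x\tin\phi}_\rho &\text{iff}& \pi\in\sem{\phi[t_1/x]}_\rho,\\
 \pi\in\sem{\langle a\rangle\phi}_\rho &\text{iff}&
    a_1=a\text{ and }\pi^2\in\sem{\phi}_\rho,\\
 \pi\in\sem{[a]\phi}_\rho &\text{iff}&
    a_1\ne a\text{ or }\pi^2\in\sem{\phi}_\rho,\\
 \pi\in\sem{\langle g\rangle\phi}_\rho &\text{iff}&
    g\text{ is true and }\pi\in\sem{\phi}_\rho,\\
 \pi\in\sem{[g]\phi}_\rho &\text{iff}&
    g\text{ is false or }\pi\in\sem{\phi}_\rho .
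\end{array}
\]
The terms $\lfp(X,\phi)$ and $\gfp(X,\phi)$ denote the least and greatest
fixpoints of the monotone map $S\mapsto\sem{\phi}_{\rho[X\mapsto S]}$. In
particular, each denotes the same set as its unfolding. We omit $\rho$ for
closed terms, and write $\phi\equiv\psi$ if $\sem{\phi}$ and $\sem{\psi}$
contain the same divergent words.

Let $\phi^{\min}$ be $\phi$ with every fixpoint turned into $\lfp$, and let
$\phi^{\max}$ be $\phi$ with every fixpoint turned into $\gfp$. All operators
are monotone, so
\begin{equation}\label{eq:sandwich}
 \sem{\phi^{\min}}\subseteq\sem{\phi}\subseteq\sem{\phi^{\max}} .
\end{equation}
The fragment $\ST$ consists of the formulae with $\phi=\phi^{\min}$, and $\VT$
of those with $\phi=\phi^{\max}$.

\subsection{Closure under complement}

Let $\Not(\phi)$ be obtained by exchanging $\true$ with $\false$, $\wedge$ with
$\vee$, diamonds with boxes, and $\lfp$ with $\gfp$. Then
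\begin{equation}\label{eq:not}
 \sem{\Not(\phi)}=W\setminus\sem{\phi}.
\end{equation}
This follows by induction on terms, complementing the environment as well. The
clauses for exchanged operators are De Morgan duals, the clause for $x\tin\phi$
is self-dual, and complementation reverses inclusion, so it exchanges least and
greatest fixpoints.

\section{Monitoring a System}\label{sec:monitors}

\subsection{Monitors Syntax and Semantics}

Monitor terms are
\begin{align*}
 M,N ::={}& \YES\mid\NO\mid\END\mid a.M\mid g.M\mid M+N\\
 &\mid M\otimes N\mid M\oplus N\mid\letin{x}{M}\mid\rec X.M\mid X .
\end{align*}
They too are assumed guarded, now by action prefixes. A \emph{state} is a closed
monitor term, possibly with parameters. A \emph{monitor} is a state without
parameters, and $\Mon$ is the set of monitors.

Let $\odot$ stand for $\otimes$ or $\oplus$. A \emph{verdict} is a state in one
of the following three classes, where operands may come in either order:
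\begin{align*}
 \VYES &::= \YES\mid\VYES\oplus M\mid\VYES\otimes\VYES,\\
 \VNO &::= \NO\mid\VNO\otimes M\mid\VNO\oplus\VNO,\\
 \VEND &::= \END\mid\VEND\odot\VEND .
\end{align*}
Sums, guard prefixes, lets and recursions pass the current event on to another
state. We call such states \emph{delegating}, and define their delegates at time
$t$ by
\begin{gather*}
 M+N\rhd_t M,\qquad M+N\rhd_t N,\qquad g.M\rhd_t M\ \text{ if $g$ is true},\\
 \letin{x}{M}\rhd_t M[t/x],\qquad \rec X.M\rhd_t M[\rec X.M/X].
\end{gather*}
The transitions on an event $e=(a,t)$ are given by four rules:
\begin{gather*}
 \frac{}{a.M\step{e}M}\qquad\quad
 \frac{M\text{ is a verdict}}{M\step{e}M}\qquad\quad
 \frac{M\rhd_t N\quad N\step{e}N'}{M\step{e}N'}\\[6pt]
 \frac{M\odot N\text{ is not a verdict}\quad M\rstep{e}M'\quad N\rstep{e}N'}
      {M\odot N\step{e}M'\odot N'}
\end{gather*}
Here $M\rstep{e}M'$ is the \emph{reactive} transition relation: either
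$M\step{e}M'$, or $M$ has no $\step{e}$ transition and $M'=\END$. The
\emph{rank} of a state is the number of its nodes that are not below an action
prefix. By guardedness, the transitions in a premise start from states of
smaller rank than the transition in the conclusion. So both relations are well
defined.

A \emph{run} of $M$ on $\pi$ is a sequence
$M=M_0\rstep{e_1}M_1\rstep{e_2}\cdots$. Every state has a
$\rstep{e}$-successor, so runs exist. The only successor of a verdict is itself.
A run is \emph{accepting} if it meets $\VYES$, and \emph{rejecting} if it meets
$\VNO$. We write $\Acc(M)$ for the set of words on which $M$ has an accepting
run, and $\Rej(M)$ for the set on which it has a rejecting run.

Let $\widetilde M$ be $M$ with $\YES$ and $\NO$ exchanged, and with $\otimes$
and $\oplus$ exchanged. This operation preserves the rules and exchanges $\VYES$
with $\VNO$. Hence
\begin{equation}\label{eq:dual}
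 \Rej(M)=\Acc(\widetilde M).
\end{equation}

\begin{remark}\label{rk:semantics}
This is the reactive semantics of~\cite[Sect.~4]{source} in lighter notation.
States there also carry a clock and a valuation. The clock equals $t$ when
$(a,t)$ is read, so we put it in the label. Variables are taken fresh at each
unfolding, so stored values are never overwritten and can be substituted.

On two points we follow the proof of the lemma on parallel monitors
in~\cite[Sect.~4.3]{source}, where the displayed definitions are narrower:
verdicts are symmetric in their operands, and the premises of the parallel rule
are reactive transitions. That lemma fails otherwise. For instance, with
$\step{e}$ in the premises, $a.\NO\otimes b.\YES$ would block on $a$ although
$a.\NO$ rejects. We make no claim about that variant.
\end{remark}

\subsection{The words that a monitor accepts}\label{sec:identity}

The term $\fml{M}$ is obtained from $M$ by replacing symbols as follows.
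\[
\begin{array}{c|c|c|c|c|c|c|c|c}
 \YES & \NO,\ \END & a. & g. & +,\ \oplus & \otimes &
 \mathsf{let}\ x\ \mathsf{in} & \rec X. & X\\ \hline
 \true & \false & \langle a\rangle & \langle g\rangle & \vee & \wedge &
 x\ \mathsf{in} & \lfp(X,\cdot) & X
\end{array}
\]
If $M$ is a monitor, then $\fml{M}\in\ST$.\footnote{As in~\cite{source},
monitoring starts from a closed monitor. Free timestamp variables initialised to
$0$ would change nothing. They only put the parameter $0$ into $\fml{M}$, and an
atomic guard with this parameter is constant, or equivalent to $x\prec n$ or to
$\overline{y\le0}$.} For a state $M$, put $L(M)=\sem{\fml{M}}$. Induction on the
grammar of verdicts gives $L(M)=W$ on $\VYES$, and $L(M)=\emptyset$ on $\VNO$
and $\VEND$. In particular, $\VYES$ is disjoint from the other two classes.

\begin{lemma}\label{lem:step}
For every state $M$ and word $\pi$, we have $\pi\in L(M)$ iff $\pi^2\in L(M')$
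for some $M'$ with $M\rstep{e_1}M'$. The same holds for
$L^{\max}(M)=\sem{\fml{M}^{\max}}$.
\end{lemma}

\begin{proof}
Since $L(\END)=\emptyset$, it does not matter whether the statement uses
$\rstep{e_1}$ or $\step{e_1}$. We argue by induction on rank. A verdict is its
own only successor and denotes $W$ or $\emptyset$. For $a.N$, the claim is the
semantics of $\langle a\rangle$. If $M$ is delegating, the semantics says that
$\pi\in L(M)$ iff $\pi\in L(N)$ for some $N$ with $M\rhd_{t_1}N$. The
$\step{e_1}$-successors of $M$ are exactly those of these $N$, so the induction
hypothesis applies. Finally, let $M=N_1\odot N_2$ not be a verdict. Its
successors are all the states $N_1'\odot N_2'$ with $N_k\rstep{e_1}N_k'$, and
each $N_k$ has such a successor. The claim follows from the induction hypothesis
for $N_1$ and $N_2$.

We used fixpoints only through unfolding, so the proof also applies to
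$L^{\max}$.
\end{proof}

\begin{proposition}\label{prop:identity}
For every state $M$, $\Acc(M)=\sem{\fml{M}}$.
\end{proposition}

\begin{proof}
($\subseteq$) An accepting run on $\pi$ reaches a state $M_i$ with $L(M_i)=W$.
Applying Lemma~\ref{lem:step} backwards $i$ times gives $\pi\in L(M)$.

($\supseteq$) There are three ways to build accepting runs.
\begin{enumerate}
\item[(a)] \emph{If $a_1=a$ and $\pi^2\in\Acc(M)$, then $\pi\in\Acc(a.M)$.}
  Prefix the run with $a.M$.
\item[(b)] \emph{If $M\rhd_{t_1}N$ and $\pi\in\Acc(N)$, then $\pi\in\Acc(M)$.}
  An accepting run $N,N_1,N_2,\dots$ eventually stays in $\VYES$, so
  $N_1\ne\END$ and hence $N\step{e_1}N_1$. Thus $M,N_1,N_2,\dots$ is an
  accepting run.
\item[(c)] \emph{$\Acc(M)\cap\Acc(N)\subseteq\Acc(M\otimes N)$ and
  $\Acc(M)\cup\Acc(N)\subseteq\Acc(M\oplus N)$.}
  Take runs $(M_i)$ and $(N_i)$ on $\pi$, with both accepting for $\otimes$ and
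  at least one accepting for $\oplus$. Then $P_i=M_i\odot N_i$ is in $\VYES$ for
  all large $i$. The sequence $(P_i)$ follows the parallel rule up to its first
  verdict $P_j$. Components that are verdicts never change, so all later $P_i$
  lie in the class of $P_j$. That class is therefore $\VYES$.
\end{enumerate}
Now let $M$ be a monitor term without free timestamp variables, let $\sigma$
substitute states for its free recursion variables, and put
$\rho(X)=\Acc(\sigma(X))$. We show by induction on the size of $M$ that
\[
 \sem{\fml{M}}_\rho\subseteq\Acc(M\sigma).
\]
This is immediate for variables and for $\YES$, $\NO$ and $\END$. Every other
case except recursion is the induction hypothesis followed by (a), (b) or (c).
For $M=\rec X.N$, put $R=M\sigma$ and $\sigma'=\sigma[X\mapsto R]$. We have
$R\rhd_t N\sigma'$ for every $t$, so the induction hypothesis and (b) give
\[
 \sem{\fml{N}}_{\rho[X\mapsto\Acc(R)]}\subseteq\Acc(N\sigma')\subseteq\Acc(R).
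\]
By the Knaster--Tarski theorem, $\Acc(R)$ contains the least fixpoint
$\sem{\fml{M}}_\rho$.
\end{proof}

\section{Monitorability of \texorpdfstring{$\Tlin$}{Tlin}}
\label{sec:monitorability}

\subsection{Setting the framework}

The following notions are those of~\cite[Sect.~5]{source}. Soundness concerns
all words. Completeness concerns divergent words, and requires the verdict to be
inevitable.

\begin{definition}
Let $M$ be a monitor and $\phi$ a formula.
\begin{itemize}
\item $M$ is \emph{sound} for $\phi$ if $\Acc(M)\subseteq\sem{\phi}$ and
  $\Rej(M)\subseteq W\setminus\sem{\phi}$.
\item $M$ is \emph{satisfaction complete} for $\phi$ if, for each divergent
  $\pi\in\sem{\phi}$, there is an $i$ such that every run of $M$ on $\pi$ has
  $M_i\in\VYES$.
\item $M$ is \emph{violation complete} for $\phi$ if the same holds with
  $\pi\notin\sem{\phi}$ and $\VNO$.
\end{itemize}
The formula is \emph{satisfaction} (resp.\ \emph{violation}) \emph{monitorable}
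if it has a sound monitor that is satisfaction (resp.\ violation) complete. It
is \emph{monitorable} if either holds. It is \emph{complete monitorable} if it
has a sound monitor that is complete in both senses.
\end{definition}

\begin{definition}
A set $\Gamma\subseteq\Tlin$ is the \emph{largest} fragment with one of these
properties if all its formulae have the property, and every formula with the
property is equivalent, under $\equiv$, to one in $\Gamma$.
\end{definition}

\subsection{Sound monitor synthesis}\label{sec:synthesis}

The synthesised monitor $\comp{\phi}$ is defined below. The summand
$\overline a.M$ abbreviates $\sum_{b\ne a}b.M$, and is omitted if that sum is
empty.
\[
\begin{array}{l@{\qquad}l}
 \comp{\true}=\YES & \comp{\false}=\NO\\
 \comp{\phi\wedge\psi}=\comp{\phi}\otimes\comp{\psi} &
 \comp{\phi\vee\psi}=\comp{\phi}\oplus\comp{\psi}\\
 \comp{[a]\phi}=a.\comp{\phi}+\overline a.\YES &
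 \comp{\langle a\rangle\phi}=a.\comp{\phi}+\overline a.\NO\\
 \comp{[g]\phi}=g.\comp{\phi}+\overline g.\YES &
 \comp{\langle g\rangle\phi}=g.\comp{\phi}+\overline g.\NO\\
 \comp{\gfp(X,\phi)}=\rec X.\comp{\phi} &
 \comp{\lfp(X,\phi)}=\rec X.\comp{\phi}\\
 \comp{x\tin\phi}=\letin{x}{\comp{\phi}} & \comp{X}=X
\end{array}
\]
Synthesis forgets which fixpoints were least and which were greatest. The
monitor treats them all as least when it accepts, and all as greatest when it
rejects.

\begin{proposition}\label{prop:synthesis}
For every formula $\phi$, the monitor $\comp{\phi}$ has exactly one run on each
word, and
\[
 \Acc(\comp{\phi})=\sem{\phi^{\min}},\qquad
 \Rej(\comp{\phi})=W\setminus\sem{\phi^{\max}} .
\]
\end{proposition}

\begin{proof}
In every sum of $\comp{\phi}$, the summands begin with distinct actions or with
complementary guards, so at most one of them can move on a given event.
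Substitution and transitions preserve this shape. By induction on rank, states
of this shape have a unique $\rstep{e}$-successor.

The formula $\fml{\comp{\phi}}$ is $\phi^{\min}$ with its modalities spelled
out. Namely, $[a]\psi$ becomes
$\langle a\rangle\psi\vee\bigvee_{b\ne a}\langle b\rangle\true$, and $[g]\psi$
becomes $\langle g\rangle\psi\vee\langle\overline g\rangle\true$. Diamonds
become the same terms with $\false$ for $\true$. None of this changes the
semantics, so the first equality is Proposition~\ref{prop:identity}.

For the second, the table shows that
$\widetilde{\comp{\phi}}=\comp{\Not(\phi)}$. By~\eqref{eq:dual} and the first
equality,
$\Rej(\comp{\phi})=\sem{\Not(\phi)^{\min}}=\sem{\Not(\phi^{\max})}$. Now
apply~\eqref{eq:not}.
\end{proof}

\begin{corollary}\label{cor:synthesis}
The monitor $\comp{\phi}$ is sound for $\phi$. It is satisfaction complete if
$\phi\equiv\phi^{\min}$, and violation complete if $\phi\equiv\phi^{\max}$.
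\end{corollary}

\begin{proof}
By Proposition~\ref{prop:synthesis}, soundness is~\eqref{eq:sandwich}. For
completeness, the required verdict is reached on some run, and that run is the
only one.
\end{proof}

\subsection{Maximality}\label{sec:maximality}

\begin{theorem}[Amara et al.]\label{thm:main}
With respect to $\Mon$, and up to equivalence on divergent words:
\begin{enumerate}
\item $\ST$ is the largest satisfaction-monitorable fragment of $\Tlin$;
\item $\VT$ is the largest violation-monitorable fragment of $\Tlin$;
\item $\MT=\ST\cup\VT$ is the largest monitorable fragment of $\Tlin$.
\end{enumerate}
\end{theorem}

\begin{proof}
The fragments have the stated properties by Corollary~\ref{cor:synthesis}.
Conversely, let $M$ be any sound monitor for $\phi$. If $M$ is satisfaction
complete, then $\sem{\phi}$ and $\Acc(M)$ contain the same divergent words. So
$\phi\equiv\fml{M}\in\ST$ by Proposition~\ref{prop:identity}. If $M$ is
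violation complete, the same is true of $W\setminus\sem{\phi}$ and
$\Rej(M)=\Acc(\widetilde M)$. So $\phi\equiv\Not(\fml{\widetilde M})\in\VT$.
\end{proof}

From now on, $\nxt\phi$ abbreviates $\bigvee_{a\in\Act}\langle a\rangle\phi$.

\begin{remark}\label{rk:divergence}
In~\cite{source}, maximality is written with $\sem{\phi}=\sem{\psi}$, under the
restriction to divergent words made in its Section~5.1. The restriction cannot
be dropped. Over $\Act=\{a,b\}$, let
\[
 \phi=\lfp\bigl(X,(x\tin\langle\overline{x\le1}\rangle\true)\vee\nxt X\bigr)
 \ \vee\ \gfp\bigl(Y,\lfp(Z,\langle b\rangle Y\vee\langle a\rangle Z)\bigr).
\]
Then $\phi\equiv\true\equiv\phi^{\min}$, so $\phi$ is monitorable. On words
whose timestamps are all $0$, it says that $b$ occurs infinitely often, which no
finite prefix confirms or refutes. By Proposition~\ref{prop:synthesis}, no
formula of $\MT$ agrees with $\phi$ on all of $W$.
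\end{remark}

\subsection{Complete Monitorable Fragments}

Call a closed term \emph{min-stable} if $\phi\equiv\phi^{\min}$,
\emph{max-stable} if $\phi\equiv\phi^{\max}$, and \emph{stable} if it is both.

\begin{theorem}\label{thm:stable}
With respect to $\Mon$, and up to equivalence on divergent words, the stable
formulae form the largest complete-monitorable fragment of $\Tlin$.
\end{theorem}

\begin{proof}
They are complete monitorable by Corollary~\ref{cor:synthesis}. Conversely, let
$M$ be sound for $\phi$ and complete in both senses. As above,
$\phi\equiv\fml{M}=\fml{M}^{\min}$. Let $\pi\in L^{\max}(M)$ be divergent.
Lemma~\ref{lem:step} yields a run with $\pi^{i+1}\in L^{\max}(M_i)$ for all $i$.
It never meets $\VNO$, where $L^{\max}$ is empty. Violation completeness then
forces $\pi\in\sem{\phi}$. With~\eqref{eq:sandwich}, this shows that $\fml{M}$
is stable.
\end{proof}

We next give a way to build stable terms. A term whose only free variables are
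timestamp variables is said to have a property if all its closed instances do.
Fixpoint-free terms are stable. Each kind of stability is preserved by $\wedge$,
$\vee$, the modalities and timestamp binders, and $\Not$ exchanges the two
kinds. For $\alpha,\beta$ without free recursion variables, put
\[
 \until(\alpha,\beta)=\lfp\bigl(X,\beta\vee(\alpha\wedge\nxt X)\bigr).
\]

\begin{lemma}\label{lem:until}
Let $\alpha,\beta$ be closed terms.
\begin{enumerate}
\item A word $\pi$ satisfies $\until(\alpha,\beta)$ iff some $\pi^i$ satisfies
  $\beta$ and all $\pi^j$ with $j<i$ satisfy $\alpha$.
\item If $\alpha$ and $\beta$ are min-stable, so is $\until(\alpha,\beta)$.
\item If $\alpha$ and $\beta$ are max-stable, and every divergent word has a
  suffix violating $\alpha$, then $\until(\alpha,\beta)$ is max-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A,B\subseteq W$, consider the equation
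$S=B\cup\{\pi\in A\mid\pi^2\in S\}$. One solution is the set $S_0$ of words that
have a suffix in $B$ with all earlier suffixes in $A$. Unfolding the equation
along a word shows that every solution contains $S_0$, and that any further word
in a solution has all its suffixes in $A$. The first fact gives (1). Since
suffixes of divergent words are divergent, (1) implies (2). The second fact,
with $A=\sem{\alpha^{\max}}$ and $B=\sem{\beta^{\max}}$, gives (3).
\end{proof}

\paragraph{Constrained fixpoints.}
A formula belongs to the fragment $\CT$ of~\cite[Sect.~5.3]{source} if each
occurrence of a recursion variable $X$ appears as $x\tin\langle g\rangle X$ or
$x\tin[g]X$. Here $g$ must have a conjunct $x\prec n$, or a conjunct
$x-y\prec n$ with $y$ bound outside the binder of $X$. Such a formula can wait
for only a bounded number of successive deadlines.

\begin{lemma}\label{lem:horizon}
Let $\phi\in\CT$ have a syntax tree of height $h$ and constants at most $K$. For
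a divergent word $\pi$, let $p_0=1$, and let $p_{d+1}$ be the least $j$ with
$t_j>t_{p_d}+K$. Then $\phi^{\min}$, $\phi$ and $\phi^{\max}$ have the same
truth value on $\pi$, and the first $p_h$ events determine it. In particular,
$\phi$ is stable, and $\CT$ is complete monitorable.
\end{lemma}

\begin{proof}
Evaluate $\phi$ on $\pi$ from the top down. A goal $(\theta,i)$ asks whether
$\pi^i\in\sem{\theta}$. The semantics either settles it from $e_i$ or reduces it
to one or two subgoals, a fixpoint being replaced by its unfolding. This gives a
tree with root $(\phi,1)$. The trees for $\phi^{\min}$ and $\phi^{\max}$ differ
from it only in the kinds of the fixpoints.

Each $\theta$ in the tree is an instance of a node of $\phi$, say of depth $d$.
We claim that $i\le p_{d+1}$ if this node is a fixpoint, and $i\le p_d$
otherwise. We argue along a branch. Passing from a node to its child preserves
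the claim: the position grows by at most one, it does not grow at a fixpoint,
and $p_d<p_{d+1}$. The only other step returns from $\langle g\rangle X$ or
$[g]X$ to the binder of $X$, of depth $d$ say. It requires $g$ to be true with
$x=t_i$. The variable $y$, if present, was bound at a depth less than $d$, so
its value is at most $t_{p_d}$. Hence $t_i\le t_{p_d}+K$, that is, $i<p_{d+1}$.

All goals therefore have $i\le p_h$. By guardedness, no branch stays at one
position forever, so the tree is finite. Its leaves determine the value at the
root, whatever the kinds of the fixpoints. Every word with the same first $p_h$
events has the same tree.
\end{proof}

A monitor can be sure to terminate for another reason: it can count down from a
number that it finds in the word.

\begin{theorem}\label{thm:counter}
If $|\Act|\ge2$, there is a complete-monitorable formula that is not equivalent
to any formula of $\CT$, even on divergent words.
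\end{theorem}

\begin{proof}
Let $\first(\alpha,\beta)=\until(\Not(\alpha),\alpha\wedge\beta)$. It says that
$\alpha$ holds somewhere, and that $\beta$ holds at the first such position. By
Lemma~\ref{lem:until}, it is stable if $\alpha,\beta$ are stable and $\alpha$
holds somewhere on every divergent word. Fix $b\in\Act$ and define
\begin{align*}
 \late(x)&=z\tin\langle\overline{z-x\le1}\rangle\true,\\
 \chi&=x\tin\nxt\nxt\,y\tin
   \bigl(\late(x)\vee\first(\late(x),\nxt\Not(\late(y)))\bigr),\\
 \phi&=\first(\chi,\langle b\rangle\true).
\end{align*}

\emph{The formula $\phi$ is complete monitorable.} Every instance of $\late(x)$
holds somewhere on every divergent word, so $\chi$ is stable. On a divergent
word, let $f(i)$ be the least $j$ with $t_j>t_i+1$, and put $w(i)=f(i)-i\ge1$.
Then $\chi$ holds at position $i$ iff $f(i)\le i+2$ or
$t_{f(i)+1}\le t_{i+2}+1$. Equivalently,
\[
 \pi^i\in\sem{\chi}\quad\text{iff}\quad w(i)\le2\ \text{ or }\ w(i)\le w(i+2).
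\]
The positive integers $w(1),w(3),w(5),\dots$ cannot decrease forever, so $\chi$
holds somewhere. Thus $\phi$ is stable, and Corollary~\ref{cor:synthesis}
applies.

\emph{No $\psi\in\CT$ is equivalent to $\phi$.} Take $h$ and $K$ for $\psi$ as
in Lemma~\ref{lem:horizon}, and an integer $N>h(K+1)+2$. For each
$k=0,\dots,N-1$, place events at the $2^{N-k}$ times $k+m2^{k-N}$ with
$0\le m<2^{N-k}$. Then place one event at each integer from $N$ on. We have
$t_1=0$ and all gaps are at most $1$, so $t_{p_h}\le h(K+1)$.

Suppose that $t_{i+2}<N$. The gaps before time $N$ are at most $1/2$, so
$w(i)>2$. For every timestamp $s\in[1,N+1)$, the number $s-1$ is the timestamp
at an odd position. Only one of $i+1$ and $i+2$ is odd, so at most one timestamp
lies in $(t_i+1,\,t_{i+2}+1]$. This says that $f(i+2)\le f(i)+1$, and so
$w(i+2)<w(i)$. Hence $\chi$ fails at $i$.

The first position $q$ at which $\chi$ holds therefore has
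$t_q\ge N-2>t_{p_h}$, and it depends only on the timestamps. Take two words with
these timestamps that differ only in whether $a_q=b$. The formula $\phi$
separates them. By Lemma~\ref{lem:horizon}, $\psi$ does not.
\end{proof}

This refutes the maximality of $\CT$ stated at the end
of~\cite[Sect.~5.5]{source}. Theorem~\ref{thm:main} is unaffected.

\section{Monitorability of MTL and TPTL}\label{sec:tptl}

Monitorability depends only on the set of words that a formula denotes, so it
makes sense for MTL and TPTL. Following~\cite[Sects.~6 and~7]{source}, a TPTL
term $\alpha\U\beta$ is \emph{constrained} if $\alpha=\bot$ or $\beta$ has the
form $(x\prec n)\wedge\beta'$. An MTL formula $\alpha\U_I\beta$ is constrained
if $\alpha=\bot$ or $I$ is bounded.

\begin{theorem}[Amara et al.]\label{thm:tptl}
A formula of MTL or TPTL is
\begin{enumerate}
\item satisfaction monitorable if each unconstrained Until lies under an even
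  number of negations;
\item violation monitorable if each unconstrained Until lies under an odd number
  of negations;
\item complete monitorable if it has no unconstrained Until.
\end{enumerate}
\end{theorem}

\begin{proof}
Write an MTL formula in TPTL as in Section~\ref{sec:prelim}, with the upper
bound of each bounded interval as the first conjunct. This preserves the
hypotheses, so it suffices to treat TPTL. Define a translation $T$ to terms of
$\Tlin$ by sending $\top,\bot,\wedge,\neg$ to $\true,\false,\wedge,\Not$, and by
\begin{gather*}
 T(a)=\langle a\rangle\true,\qquad T(x.\alpha)=x\tin T(\alpha),\qquad
 T(x\sim n)=y\tin\langle y-x\sim n\rangle\true\quad(y\text{ fresh}),\\
 T(\alpha\U\beta)=
 \begin{cases}
  \nxt\,\until\bigl(T(\alpha)\wedge T(x\prec n),\,T(\beta)\bigr)
    &\text{if }\beta=(x\prec n)\wedge\beta',\\
  \nxt\,\until\bigl(T(\alpha),\,T(\beta)\bigr)&\text{otherwise.}
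 \end{cases}
\end{gather*}
If $x\prec n$ holds at some position, it holds at all earlier ones. So the added
conjunct is harmless, and by Lemma~\ref{lem:until}(1), $T$ preserves the
semantics on all words. For a constrained Until, the first argument of $\until$
fails somewhere on every divergent word.

We show by simultaneous induction on a term $\gamma$ that $T(\gamma)$ is
min-stable under hypothesis (1) and max-stable under hypothesis (2). Atoms give
stable terms. Conjunctions and binders preserve both kinds of stability.
Negation exchanges the two hypotheses and the two conclusions. For an Until under
(1), apply Lemma~\ref{lem:until}(2). Under (2), an Until at the root of $\gamma$
lies under no negation and so is constrained; apply Lemma~\ref{lem:until}(3).

Hypothesis (3) implies both of the others. All three claims now follow from
Corollary~\ref{cor:synthesis}.
\end{proof}

\section{Related Work}\label{sec:related}

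The closest work is that of Amara et al.~\cite{ecoop,source}.
Theorems~\ref{thm:main} and~\ref{thm:tptl} and the complete monitorability of
$\CT$ are theirs. So are the maps $\comp{-}$, $\fml{-}$ and $\Not$, the idea of
repeating a deadline inside the recursion for Until, and the observation that
constrained least and greatest fixpoints agree on divergent words. Step (c) in
Proposition~\ref{prop:identity} is one direction of their lemma on parallel
monitors. We do not revisit their result that $\Tlin$ is strictly more
expressive than TPTL.

Parallel monitors, and the method of proving maximality by translating monitors
back into formulae, were taken there from Aceto et al.~\cite{adventures}. For
untimed reactive monitors, that work already shows that the accepted sets are
exactly those definable with least fixpoints (see also~\cite[Theorem~1]{cost}).
It relates parallel monitors to regular ones through alternating finite
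automata. Proposition~\ref{prop:identity} is a timed counterpart of that
characterisation, proved directly by fixpoint induction in the sense of
Park~\cite{park}. Aceto et al.~\cite{data} study related questions for words
with data, and Grosen et al.~\cite{grosen} study the decidability of a different
notion of timed monitorability.

Several of our ingredients have older relatives. Lemma~\ref{lem:step} is a form
of formula progression, which Thati and Ro\c{s}u~\cite{thati} use for MTL. The
pair $\phi^{\min},\phi^{\max}$ plays a role similar to the informative prefixes
of Kupferman and Vardi~\cite{kv} and the strong and weak views of Eisner et
al.~\cite{eisner}. Esparza et al.~\cite{esparza} also exchange least and
greatest fixpoint operators, in LTL, and we borrow the word ``stable'' from a
related notion of theirs. The violation-monitorable fragment of MTL is close to
the Safety MTL of Ouaknine and Worrell~\cite{safety}. Finally,
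Theorem~\ref{thm:counter} stores a counter as the number of events in a unit
interval, as in the undecidability proofs of~\cite{alurdill,tptl}.

\section{Conclusion}\label{sec:conclusion}

A monitor in $\Mon$ accepts the set defined by its own text, with recursion read
as a least fixpoint. Together with duality, this determines the largest
satisfaction- and violation-monitorable fragments of $\Tlin$ on divergent words.
For complete monitorability, the characterisation we obtain is semantic, and
constrained fixpoints are not enough. We leave open whether a natural grammar
generates the stable formulae up to equivalence.

\end{document}
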